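# On the exact conditions for Perfect Learning and the exact learning curves of Ising perceptrons with stochastic examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an Ising perceptron with $N$ weights which learns from $p=\alpha N$ stochastic examples. When the bias of the teacher's output behaves as $|u|^\delta$ near the decision boundary, replica theory predicts that the Gibbs algorithm attains Perfect Learning at finite $\alpha$ only for $\delta<1/2$. Without any ansatz, we obtain a necessary and sufficient condition for an arbitrary rule. For $\delta\ge1/2$ we determine the learning curves with their prefactors, which differ from the predicted ones. We follow the curves to their end and find a sharp transition to Perfect Learning at $p=KN^{\delta+1/2}\ln N$, with $K$ explicit. For monotone rules with noise bounded away from zero, we also give a necessary and sufficient condition for Perfect Learning by any algorithm. It holds at $\delta=1/2$, and whenever it holds a polynomial-time algorithm succeeds.

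## 1. Introduction

A network with discrete weights can identify its teacher exactly from a number of examples proportional to the number of weights. This is called Perfect Learning (PL). For the Ising perceptron with a deterministic teacher it has long been known [1–3].

For stochastic teachers, Uezu [4] classified the behaviour of the Gibbs algorithm by an exponent $\delta$ which describes the rule near the decision boundary. Under the one-step replica symmetry breaking (1RSB) ansatz, he found PL for $\delta<1/2$, exponential decay of the excess error for $\delta=1/2$, and the law $(\ln\alpha/\alpha)^{(1+\delta)/(2\delta-1)}$ for $\delta>1/2$. Seung [5] had reached a similar classification of annealed upper bounds, and Haussler, Kearns, Seung and Tishby [6] developed a rigorous theory of such bounds. Upper bounds cannot show that PL is absent or that a learning curve is exact.

Later rigorous results concern different questions. Barbier et al. [7] determine Bayes-optimal errors at fixed $\alpha$. Recent free energy formulas and bounds [8, 9] are also for fixed $\alpha$, and at this level a perfect student cannot be told from one with $o(N)$ wrong weights. Mazumdar and Sangwan [10] recover sparse binary vectors exactly by a linear estimator, at the cost of a logarithmic factor in the sample size.

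Our aim is to prove Uezu's classification and to go beyond it in three directions: to rules with no exponent, to all $p\ge N$ with exact asymptotic constants, and to arbitrary learning algorithms.

The model is set up in §2. In §3 we evaluate the minimum energy at a given overlap with the teacher. From it we derive the conditions for PL in §4 and the learning curves in §5. Other algorithms are treated in §6, and §7 collects and discusses the results. Two lemmas are proved in the appendices.

## 2. Formulation

The teacher is a vector $w^o\in\{\pm1\}^N$. The inputs $x^1,\dots,x^p$ are independent standard Gaussian vectors in $\mathbb R^N$. (Inputs on the sphere, as in [4], are treated at the end of §5.) The output $r\in\{\pm1\}$ of each example is drawn independently with
$$\Pr(r=1\mid x)=\frac{1+P(u^o)}2,\qquad u^o=\frac{x\cdot w^o}{\sqrt N}.$$
A *rule* is any measurable $P:\mathbb R\to[-1,1]$ which satisfies $uP(u)\ge0$ and is not zero almost everywhere.

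The energy $E(w)$ is the number of examples with $r^\mu\ne\operatorname{sgn}(x^\mu\cdot w)$. The Gibbs algorithm draws a student $\hat w\in\{\pm1\}^N$ with probability proportional to $e^{-\beta E(w)}$. We fix $\beta\in(0,\infty]$. The value $\beta=\infty$ means the minimum-error algorithm, which draws a minimizer of $E$ uniformly.

Let $\mathcal S_k$ be the shell of vectors which differ from $w^o$ in $k$ components. We put
$$\rho=k/N,\qquad \ell=\ell(\rho)=\ln(e/\rho).$$
A vector in $\mathcal S_k$ has overlap $R=1-2\rho$ and angle $\theta=2\arcsin\sqrt\rho$ with the teacher. The value of $\rho$ for $\hat w$ is denoted by $\hat\rho$. For $1\le k\le N$ we have
$$\sum_{j\le k}\binom Nj\le e^{k\ell},\qquad k\ell\ge\max(k,\ln N).\tag{1}$$

Write $Dy$ for the standard Gaussian measure and $H(x)=\int_x^\infty Dy$. On $\mathcal S_k$ the generalization error exceeds that of $w^o$ by
$$\Delta(\rho)=\int Dy\,|P(y)|\,H(|y|\cot\theta).\tag{2}$$
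This function is positive, continuous and increasing on $(0,1]$. The student's excess error is $\Delta\epsilon_g=\Delta(\hat\rho)$.

We say that the rule has *exponent* $\delta\ge0$ if, for some $a>0$,
$$P(u)=a\operatorname{sgn}(u)|u|^\delta(1+o(1))\qquad(u\to0).\tag{3}$$
Substituting $y=z\tan\theta$ in (2) and using dominated convergence, we then get, as $\rho\to0$,
$$\Delta(\rho)=m\rho^\nu(1+o(1)),\qquad \nu=\frac{1+\delta}2,\qquad m=\frac{2^{1+3\delta/2}\,\Gamma(1+\delta/2)}{\pi(1+\delta)}\,a.\tag{4}$$
If the $o(1)$ in (3) is $o(1/|\ln|u||)$, then the $o(1)$ in (4) is $o(1/\ell)$. Indeed, for $|z|\le\theta^{-1/2}$ we have $|y|\le2\sqrt\theta$, and the other values of $z$ contribute less than any power of $\theta$. We define
$$\kappa=\frac{2\sqrt2}\pi,\qquad K=\frac\kappa{m^2}.$$
For example, the input noise model $P(u)=1-2H(u)$ has $\delta=1$, $m=2/\pi$ and $K=\pi/\sqrt2$.

"With high probability" (w.h.p.) refers to $N\to\infty$, and $X\simeq Y$ means that $X/Y\to1$ in probability. We say that *PL exists* if $\hat w=w^o$ w.h.p. for $p=\lceil\alpha N\rceil$ with some fixed $\alpha$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

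## 3. Minimum energy at fixed overlap

On the grid $\rho\in\{0,1/N,\dots,1\}$ define
$$U(\rho)=\frac1N\min_{w\in\mathcal S_k}\,[E(w)-E(w^o)].$$
For $\rho>0$ put
$$W(\rho)=\sqrt{\kappa\rho^{3/2}\ell},\qquad \eta(\rho)=\ell^{-5/4}+(k\ell)^{-1/4}.$$
The function $W$ is increasing. By (1), $\eta\le2$ and
$$\eta(\rho)\le\ell^{-5/4}+(\ln N)^{-1/4}.\tag{5}$$

### 3.1 Evaluation of the minimum

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every rule and every $p\ge N$, with probability at least $1-Ce^{-\sqrt{\ln N}/2}$,*
$$\left|U(\rho)-\alpha\Delta(\rho)+\sqrt\alpha\,W(\rho)\right|\le C_0\sqrt\alpha\,W(\rho)\,\eta(\rho)\qquad\text{for all }\rho=\tfrac1N,\dots,1.$$

Thus near the teacher the energy gained from fluctuations is asymptotically independent of the rule. The proof rests on two lemmas, derived in Appendices A and B.

**Lemma A.** *Let $\xi_1,\dots,\xi_p$ be i.i.d. centred vectors in $\mathbb R^M$, whose components are bounded by $2$ and have variance at most $\sigma^2$. Let $G$ be a centred Gaussian vector with the covariance of $\sum_\mu\xi_\mu$. For $0<\tau\le1$,*
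$$\Big|\mathbb E\max_w\sum_\mu\xi_\mu(w)-\mathbb E\max_wG(w)\Big|\le\frac{\ln M}\tau+C\tau^2p\sigma^2.$$

**Lemma B.** *Let $g_I$ be the centred Gaussian process on the $k$-subsets $I$ of $\{1,\dots,N\}$ with covariance $1-\sqrt{1-|I\cap I'|/k}$. Then*
$$(1-C\eta)\sqrt{2k\ell}\le\mathbb E\max_Ig_I\le\sqrt{2k\ell}.$$

We also use two standard inequalities.

* *Sudakov–Fernique* [11]. If centred Gaussian vectors satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max X_i\le\mathbb E\max Y_i$.
* *Talagrand's inequality*, in the two-sided form of [12]. In the setting of Lemma A, $Z=\max_w\sum_\mu\xi_\mu(w)$ satisfies, for $t>0$,
$$\Pr\Big(|Z-\mathbb EZ|>C\sqrt{(p\sigma^2+\mathbb EZ)\,t}+Ct\Big)\le2e^{-t}.\tag{6}$$

*Proof of Theorem 1.* Write $E(w)-E(w^o)=\sum_\mu X_\mu(w)$, where
$$X(w)=\tfrac12r\,[\operatorname{sgn}(x\cdot w^o)-\operatorname{sgn}(x\cdot w)].$$
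Fix $k\ge1$. On $\mathcal S_k$ we have $\mathbb EX(w)=\Delta(\rho)$ and $\mathbb EX(w)^2=\theta/\pi\le\sqrt\rho$. Take $\xi_\mu(w)=\Delta(\rho)-X_\mu(w)$, so that $Z=N[\alpha\Delta(\rho)-U(\rho)]$. Put
$$V=p\sqrt\rho,\qquad A=\sqrt{\kappa Vk\ell}=N\sqrt\alpha\,W(\rho).$$
We must show that $Z=A(1+O(\eta))$. Note that $k\ell/V=\sqrt\rho\,\ell/\alpha\le2$.

Apply Lemma A with $\tau=(k\ell/2V)^{1/3}$. This gives
$$|\mathbb EZ-\mathbb E\max G|\le CA\,(k\ell/V)^{1/6}\le CA\,\ell^{-5/4}.$$

Let $w,w'\in\mathcal S_k$ have sets of wrong components $I,I'$, and put $\omega=|I\cap I'|/k$. The quantity $(X(w)-X(w'))^2$ is the indicator that the two students disagree, whatever the output $r$ is. Hence
$$\mathbb E\,(G(w)-G(w'))^2=\frac{2p}\pi\arcsin\sqrt{2\rho(1-\omega)}.$$
Since $y\le\arcsin y\le y(1+y^2)$ on $[0,1]$, this lies between $1$ and $1+2\rho$ times
$$\kappa V\sqrt{1-\omega}=\tfrac12\kappa V\,\mathbb E(g_I-g_{I'})^2.$$
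The Sudakov–Fernique inequality, used in both directions, and Lemma B yield $\mathbb E\max G=A(1+O(\eta))$. So $\mathbb EZ=A(1+O(\eta))$, and in particular $\mathbb EZ\le CV$.

Finally take $t=\sqrt{k\ell}\le2V$ in (6). Except with probability $2e^{-\sqrt{k\ell}}$,
$$|Z-\mathbb EZ|\le C\sqrt{Vt}\le CA\,(k\ell)^{-1/4}.$$
By (1), the exceptional probabilities sum over $k$ to at most $Ce^{-\sqrt{\ln N}/2}$. ∎

### 3.2 Position of the student

For a constant $B$, define $\Phi^\pm(0)=0$ and
$$\Phi^\pm(\rho)=\alpha\Delta(\rho)-\sqrt\alpha\,W(\rho)\,[1\mp B\eta(\rho)].$$

**Corollary 2.** *There is $B=B(\beta)$ such that w.h.p., uniformly in the rule and in $p\ge N$,*
$$\Phi^-(\hat\rho)\le\min_{\rho\in\{0,1/N,\dots,1\}}\Phi^+(\rho).\tag{7}$$

*Proof.* Work on the event of Theorem 1, and let $U_*=\min U$. Take $B=C_0+1+C/\beta$. For $\beta=\infty$, (7) follows from $U(\hat\rho)=U_*$.

For finite $\beta$, the Gibbs weight of $\mathcal S_k$, $k\ge1$, is at most $\exp[k\ell-\beta N(U(\rho)-U_*)]$. The shells with $U(\rho)>U_*+2\rho\ell/\beta$ therefore have total weight at most $\sum_{k\ge1}e^{-k\ell}=o(1)$. Since $\rho\ell\le CW\ell^{-5/4}$, every other shell with $k\ge1$ satisfies $\Phi^-(\rho)\le U_*\le\min\Phi^+$.

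The value $\hat\rho=0$ violates (7) only if $\Phi^+(\rho)<0$ for some $\rho$. In that case $NU(\rho)\le-NW\eta\le-\sqrt\kappa N^{1/4}$, so the Gibbs weight of $w^o$ tends to zero. ∎

## 4. Perfect Learning

Put
$$\lambda(\rho)=\frac{W(\rho)^2}{\Delta(\rho)^2},\qquad\Lambda=\sup_{0<\rho\le1}\lambda(\rho).$$
For $\alpha\ge1$, inequality (7) has two immediate consequences.

**(a)** W.h.p., $\hat\rho$ is none of the points $\rho>0$ at which $\sqrt\alpha>(1+B\eta)\sqrt\lambda$, because $\Phi^->0$ there. We call these points *excluded*.

**(b)** If $\sqrt\alpha<(1-B\eta)\sqrt\lambda$ at some grid point, then $\min\Phi^+<0$, and so $\hat w\ne w^o$ w.h.p.

### 4.1 Arbitrary rules

**Theorem 3.** *There are $c,C>0$, depending only on $\beta$, such that the following holds for every rule and every fixed $\alpha$. If $\alpha>C\Lambda$, then $\hat w=w^o$ w.h.p. If $\alpha<c\Lambda$, then $\hat w\neq w^o$ w.h.p. In particular, PL exists if and only if*
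$$\liminf_{\rho\to0}\frac{\Delta(\rho)}{\rho^{3/4}\sqrt{\ln(1/\rho)}}>0.\tag{8}$$
*If (8) fails, then at every fixed $\alpha\ge1$ a positive fraction of the weights is wrong w.h.p.*

*Proof.* Since $\Lambda\ge\lambda(1)\ge\kappa$, the condition $\alpha>C\Lambda$ with $C$ large gives both $\alpha\ge1$ and $\alpha>(1+2B)^2\Lambda$. Then every $\rho>0$ is excluded.

For the converse, first let $\alpha<1$. By symmetry the success probability is the same for all teachers. Averaging over the $2^N$ teachers and summing over the $2^p$ output strings bounds it by $2^{p-N}$.

Now let $\alpha\ge1$. Fix $\rho_0$ with $B\ell(\rho_0)^{-5/4}\le1/4$. As $\Delta$ is increasing and $W$ is bounded, $\Lambda$ is at most a constant times $\sup_{\rho\le\rho_0}\lambda(\rho)$. So if $\alpha<c\Lambda$ with $c$ small, there is $\rho_1\le\rho_0$ with $\lambda(\rho_1)>4\alpha$. At the nearest grid point, $\Phi^+\le-\sqrt\alpha\,W(\rho_1)/5$ for large $N$. On the other hand, $\Phi^-\ge-(1+2B)\sqrt\alpha\,W$ everywhere, and $W(\rho)\to0$ as $\rho\to0$. By (7), $\hat\rho$ is bounded away from zero w.h.p.

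Finally, $\lambda$ is continuous on $(0,1]$, so $\Lambda<\infty$ is equivalent to (8). ∎

The criterion resolves the boundary case of [4]. If $|P(u)|$ behaves as $|u|^{1/2}|\ln|u||^\gamma$ near zero, the substitution used for (4) shows that $\Delta(\rho)$ is of order $\rho^{3/4}\ell^\gamma$. Hence PL exists exactly when $\gamma\ge1/2$.

### 4.2 Rules with an exponent

By (4),
$$\lambda(\rho)=(K+o(1))\,\rho^{1/2-\delta}\,\ell\qquad(\rho\to0).\tag{9}$$
Thus PL exists if and only if $\delta<1/2$. The next theorem describes the transition on each side. Put
$$\alpha_N=KN^{\delta-1/2}\ln N.$$

**Theorem 4.** *Fix $\varepsilon\in(0,1)$.*

*(i) If $\delta<1/2$, the transition is discontinuous. There is $\rho_0>0$ such that, for every $\alpha\ge1$, w.h.p. either $\hat\rho=0$ or $\hat\rho>\rho_0$.*

*(ii) If $\delta\ge1/2$, then w.h.p. $\hat w=w^o$ for $\alpha\ge(1+\varepsilon)\alpha_N$, and $\hat w\ne w^o$ for $1\le\alpha\le(1-\varepsilon)\alpha_N$.*

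*(iii) Let $P(u)=\operatorname{sgn}(u)\min(1,a|u|^\delta)$ with $a$ fixed. If $\delta<1/2$ is close enough to $1/2$, both assertions of (ii) hold with $\alpha_N$ replaced by the constant $\dfrac{2K}{e(1-2\delta)}$.*

*Proof.* (i) By (9), we can choose $\rho_0$ with $(1+2B)^2\lambda<1$ on $(0,\rho_0]$. These points are excluded.

(ii) We have $\lambda(1/N)/\alpha_N\to1$ and $\eta(1/N)\to0$. So (b) gives the second assertion.

For the first, note that $\rho^{1/2-\delta}\ell$ is decreasing. By (5) and (9), there is $\rho_0$ such that $(1+B\eta)^2\lambda<(1+\varepsilon)\alpha_N$ on $[1/N,\rho_0]$ for large $N$. On $[\rho_0,1]$ the function $\lambda$ is bounded, while $\alpha_N\to\infty$. Hence every $\rho>0$ is excluded.

(iii) For these rules (9) is uniform in $\delta\in[1/4,1/2]$, and $\lambda$ is uniformly bounded on each $[\rho_0,1]$. With $\gamma=1/2-\delta$, the function $\rho^\gamma\ell=e^\gamma\ell e^{-\gamma\ell}$ has maximum $e^{\gamma-1}/\gamma$, attained at $\ell=1/\gamma$. As $\gamma\to0$, the maximum diverges and the maximizing $\rho$ tends to zero. The proof of (ii) therefore applies, with the grid point nearest to this maximizer in place of $1/N$. ∎

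## 5. Asymptotic behaviours

In this section $N$ and $\alpha$ tend to infinity together. Since $\alpha$ may grow arbitrarily slowly, the results include the usual order of limits, $N\to\infty$ followed by $\alpha\to\infty$. Constants may depend on the rule and on $\beta$.

### (I) The case $\delta>1/2$

Define
$$\rho_*=\left[\frac{9K}{2(1+\delta)^2(2\delta-1)}\,\frac{\ln\alpha}\alpha\right]^{\frac2{2\delta-1}},\qquad y_j=\left[\frac{(j+1)^{3/4}-j^{3/4}}{(j+1)^\nu-j^\nu}\right]^2.$$
Since $t\mapsto t^{4\nu/3}$ is strictly convex, $1=y_0>y_1>\cdots$. Also $y_j\to0$.

**Theorem 5.** *Let $\delta>1/2$.*

*(i) If $\alpha\to\infty$ and $\alpha/\alpha_N\to0$, then $\hat\rho\simeq\rho_*$ and $\Delta\epsilon_g\simeq m\rho_*^{\nu}$.*

*(ii) If $\alpha/\alpha_N\to y\in(y_j,y_{j-1})$ with $j\ge1$, then w.h.p. exactly $j$ weights of the student are wrong.*

*Proof.* We have $\ell(\rho_*)/\ln\alpha\to2/(2\delta-1)$. By (9) and the definition of $\rho_*$,
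$$\frac{\alpha\Delta(\rho_*)}{\sqrt\alpha\,W(\rho_*)}=\sqrt{\frac\alpha{\lambda(\rho_*)}}\to\frac3{4\nu}.$$
Put $\rho=t\rho_*$. Then
$$W(t\rho_*)/W(\rho_*)=t^{3/4}\,[1-\ln t/\ell(\rho_*)]^{1/2}.$$
Together with (4) and (5), this gives
$$\frac{\Phi^\pm(t\rho_*)}{\sqrt\alpha\,W(\rho_*)}=\varphi(t)+o(1),\qquad\varphi(t)=\frac3{4\nu}t^\nu-t^{3/4},$$
uniformly over the grid points in any bounded interval $0\le t\le t_0$.

For $t\ge1$ we use $\Delta(\rho)\ge c\rho^\nu$, which holds on all of $(0,1]$. It shows that the normalized $\Phi^-$ is at least $ct^\nu-(1+2B)t^{3/4}$. As $\nu>3/4$, all $t>t_0$ are excluded once $t_0$ is large. By (7), w.h.p. $\hat\rho/\rho_*$ minimizes $\varphi$ over the grid points in $[0,t_0]$, up to an error $o(1)$ in the value.

In case (i) the grid spacing $1/(N\rho_*)$ tends to zero, and $\varphi$ has its unique minimum at $t=1$.

In case (ii), $(N\rho_*)^{\nu-3/4}\to3/(4\nu\sqrt y)$. The value of $\varphi$ at the $k$-th grid point therefore tends to a fixed positive multiple of $\sqrt y\,k^\nu-k^{3/4}$. The increment of this sequence from $k$ to $k+1$ has the sign of $y-y_k$. Its unique minimum is thus at $k=j$. ∎

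### (II) The case $\delta=1/2$

Here the two terms of $\Phi^\pm$ cancel to leading order at the minimum. The prefactor is accessible because the error $\ell^{-5/4}$ in Theorem 1 is smaller than $1/\ell$.

**Theorem 6.** *Let $\delta=1/2$, $\alpha\to\infty$ and $\alpha\le(1-\varepsilon)K\ln N$ for a fixed $\varepsilon>0$. Then $\ln\hat\rho\simeq-\alpha/K$. If the $o(1)$ in (3) is $o(1/|\ln|u||)$, then moreover*
$$\hat\rho\simeq e^{-1/3}e^{-\alpha/K},\qquad\Delta\epsilon_g\simeq m\,e^{-1/4}e^{-3\alpha/(4K)}.$$

*Proof.* Put $L=\alpha/K$ and fix $0<\gamma<\varepsilon$. By (5) and (9), as in Theorem 4(ii), the points with $\ell\le(1-\gamma)L$ are excluded. There is a grid point with $\ell=(1+\gamma)L+o(1)$, and there $\Phi^+\le-c_\gamma\sqrt\alpha\,W$ with $c_\gamma>0$. At points with $\ell\ge(1+2\gamma)L$, the value of $W$ is smaller by a factor tending to zero, and $\Phi^-\ge-(1+2B)\sqrt\alpha\,W$. These points, and $\rho=0$, violate (7). Since $\gamma$ is arbitrary, the first assertion follows.

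Under the stronger hypothesis,
$$\Phi^\pm(\rho)=\alpha m\rho^{3/4}\left[1+o(1/\ell)-\sqrt{\ell/L}\,(1\mp B\eta)\right].\tag{10}$$
If $(1-\gamma)L\le\ell\le L-1$, then $k\ge N^\varepsilon$, so $\eta=o(1/L)$. Also $\sqrt{\ell/L}\le1-1/(2L)$. Hence $\Phi^->0$, and these points are excluded too.

The remaining points are $\rho=te^{-L}$ with $t\le e^2$, where $\ell=L+1-\ln t$. There
$$2L\big(1-\sqrt{\ell/L}\big)=\frac{2(\ln t-1)}{1+\sqrt{\ell/L}},\qquad Lt^{3/4}\sqrt{\ell/L}\;\eta\le C\big(L^{-1/4}+L^{3/4}N^{-\varepsilon/4}\big)\to0.$$
Inserting these in (10), we obtain uniformly
$$\frac{2Le^{3L/4}}{\alpha m}\,\Phi^\pm(te^{-L})=t^{3/4}(\ln t-1)+o(1).$$
The limit has its unique minimum at $t=e^{-1/3}$, and the grid spacing in $t$ is at most $N^{-\varepsilon}$. Now apply (7). ∎

**Inputs on the sphere.** Section 3 uses only the rotation invariance of the inputs. It therefore holds for inputs uniform on $|x|=\sqrt N$, with $\Delta$ replaced by the corresponding excess error $\Delta_N$. The projection $y$ of such an input on a plane has density
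$$\frac{N-2}{2\pi N}\Big(1-\frac{|y|^2}N\Big)_+^{(N-4)/2},$$
which is the Gaussian density times $1+O((1+|y|^4)/N)$. Integrating over the wedge of disagreement gives $\Delta_N-\Delta=O(\theta/N)=o(W\eta)$, which is negligible at fixed $\alpha$. Under (3) it gives $\Delta_N=\Delta\,(1+O(1/N))$, because $|u^o|\le\theta|y|$ on the wedge. So Theorems 3–6 hold for these inputs as well.

## 6. Perfect Learning by other algorithms

We return to Gaussian inputs and ask whether the absence of PL at $\delta=1/2$ is due to the data or to the Gibbs algorithm. A learner may now be any randomized function of the examples and of the rule. For PL we require success w.h.p., uniformly in the teacher.

Expand $P=\sum_nc_nh_n$ in orthonormal Hermite polynomials. For standard Gaussians $u,v$ with correlation $q$, define
$$J(q)=\frac d{dq}\,\mathbb E[P(u)P(v)]=\sum_{n\ge1}nc_n^2q^{n-1},\qquad\Lambda_{\rm opt}=\sup_{0\le q<1}\frac{\ell(1-q)}{J(q)}.$$
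The function $J$ is nondecreasing on $[0,1)$, and $J(0)=c_1^2$ with $c_1=\int Dy\,yP(y)>0$. Thus $\Lambda_{\rm opt}<\infty$ is equivalent to
$$\liminf_{q\to1}\frac{J(q)}{\ln[1/(1-q)]}>0.\tag{11}$$

**Theorem 7.** *(i) For every rule, the algorithm below attains PL when $\alpha>C\Lambda_{\rm opt}$. It uses $O(pN\ln N)$ arithmetic operations and $O(p\ln N)$ evaluations of $J$ and of the scalar functions (12).*

*(ii) If $P$ is nondecreasing, $\sup|P|<1$ and (11) fails, then no learner attains PL at any finite $\alpha$.*

*(iii) Every nondecreasing rule with exponent $\delta\le1/2$ satisfies (11).*

### 6.1 The algorithm

For $|S|<1$ put
$$\psi_S(u)=\frac1{\sqrt{1-S^2}}\int Dz\,z\,P\big(Su+\sqrt{1-S^2}\,z\big)=\sum_{n\ge1}\sqrt n\,c_nS^{n-1}h_{n-1}(u).\tag{12}$$
The two expressions give, respectively,
$$|\psi_S|\le(1-S^2)^{-1/2},\qquad\int Du\,\psi_R\psi_S=J(RS).\tag{13}$$

Start from $w=\pm(1,\dots,1)$, taking the sign of $\sum_{\mu,i}r^\mu x^\mu_i$. For $k=N,\lfloor N/2\rfloor,\lfloor N/4\rfloor,\dots,1$, perform the following step. Set $S=\max(0,1-2k/N)$, $J_k=J(S^2)$ and $u^\mu=x^\mu\cdot w/\sqrt N$. Compute
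$$f(w)=\frac{\sqrt N}p\sum_\mu r^\mu\,\psi_S(u^\mu)\Big(x^\mu-\frac{u^\mu w}{\sqrt N}\Big),$$
and reverse every $w_i$ for which $w_if_i(w)<-J_k/4$.

Weighting a Hebbian term by a function of the student's field goes back to Kinouchi and Caticha [13]. Proving convergence by a one-step estimate uniform over all iterates follows the analysis of binary iterative hard thresholding [14].

*Proof of Theorem 7(i).* Call $w$ *admissible* at step $k$ if it has at most $k$ wrong components and overlap $R\ge-1/2$. The starting vector is admissible w.h.p. Indeed, let $R_0$ be the overlap of $(1,\dots,1)$. If $|R_0|\le1/2$, both signs are admissible. Otherwise Chebyshev's inequality shows that the right sign is chosen, since $r\sum_ix_i/\sqrt N$ has mean $c_1R_0$ and variance at most $1$.

It remains to show that, w.h.p., each step maps every admissible vector to one with at most $\lfloor k/2\rfloor$ wrong components.

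Fix $k$ and an admissible $w$. Decomposing $x$ in the plane of $w$ and $w^o$ and using (12) and (13), we find
$$\mathbb Ef(w)=J(RS)\,(w^o-Rw).$$
Here $J(RS)\ge J_k$, because either $S=0$ or $R\ge S$. Therefore
$$w_i\,\mathbb Ef_i\ge0\ \text{ if }w_i=w_i^o,\qquad w_i\,\mathbb Ef_i\le-J_k/2\ \text{ if }w_i\ne w_i^o.\tag{14}$$
Also $k/N\le1-S^2\le4k/N$. With $\ell=\ell(k/N)$, this gives $|\psi_S|\le\sqrt{N/k}$ and $\ell(1-S^2)\ge\ell/3$. Hence $J_k\ge\ell/(3\Lambda_{\rm opt})$.

Let $v$ be a unit vector and $Y=r\psi_S(u)\,v\cdot(x-uw/\sqrt N)$. The last factor is a centred Gaussian of variance at most $1$, independent of $u$. So
$$\mathbb E|Y|^n\le\tfrac12n!\,J_k\,(N/k)^{(n-2)/2}\qquad(n\ge2).$$
By Bernstein's inequality [15, Theorem 2.10], a sum of $p$ independent copies of $Y$ deviates from its mean by more than $\sqrt{2pJ_kt}+t\sqrt{N/k}$ with probability at most $2e^{-t}$. Take $t=4k\ell$. For $\alpha>C\Lambda_{\rm opt}$ we get, outside this event,
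$$|v\cdot(f-\mathbb Ef)|\le\sqrt k\,\Big(\sqrt{8J_k\ell/\alpha}+4\ell/\alpha\Big)\le\sqrt k\,J_k/8.\tag{15}$$

Let $j=\lfloor k/2\rfloor+1$, and let $v$ range over the vectors with exactly $j$ nonzero entries, each $\pm j^{-1/2}$. By (1) there are at most $e^{3k\ell}$ pairs $(w,v)$. So (15) holds for all of them, at all steps, except with probability $\sum_k2e^{-k\ell}=o(1)$.

On this event fewer than $j$ components satisfy $|f_i-\mathbb Ef_i|\ge J_k/4$, since $\sqrt j\,J_k/4>\sqrt k\,J_k/8$. By (14), every other component is correct after the step. After the step $k=1$ no wrong component is left. ∎

### 6.2 Monotone rules

The joint density of $u,v$ is
$$\phi_q(y,y')=\frac1{2\pi\sqrt{1-q^2}}\exp\Big[-\frac{(y+y')^2}{4(1+q)}-\frac{(y-y')^2}{4(1-q)}\Big].$$
For nondecreasing $P$, the identity $\partial_q\phi_q=\partial_y\partial_{y'}\phi_q$ and integration by parts give
$$J(q)=\iint\phi_q(y,y')\,dP(y)\,dP(y'),\tag{16}$$
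where $dP$ is a positive measure of mass at most $2$.

*Proof of Theorem 7(ii).* Let $0\le R\le q<1$. If $(y+y')^2\le1/(1-R)$, then $\sqrt{1-q^2}\,\phi_q\le e^{1/4}\sqrt{1-R^2}\,\phi_R$. Otherwise $\sqrt{1-q^2}\,\phi_q\le e^{-1/(8(1-R))}/2\pi$. By (16),
$$\sqrt{1-q^2}\,J(q)\le C\sqrt{1-R}\,[J(R)+1].$$
For $u,v$ with correlation $R$, it follows that
$$\mathbb E\,(P(u)-P(v))^2=2\int_R^1J(q)\,dq\le C(1-R)[J(R)+1].\tag{17}$$

If (11) fails, the monotonicity of $J$ gives a sequence of $N$ along which $J(1-2/N)=o(\ln N)$. Draw the teacher uniformly from the $N$ neighbours of a fixed vector $w$. The relative entropy of one example under such a teacher, with respect to the teacher $w$, is at most the $\chi^2$ divergence
$$\mathbb E\,\frac{(P(u)-P(v))^2}{1-P(v)^2},$$
where $u,v$ have correlation $1-2/N$. By (17) and $\sup|P|<1$, this is $o(\ln N/N)$. The mutual information $\mathcal I$ between the teacher and the $p=O(N)$ examples is therefore $o(\ln N)$. By Fano's inequality, the success probability is at most $(\mathcal I+\ln2)/\ln N$, which tends to zero along the sequence. ∎

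*Proof of Theorem 7(iii).* There is $a'>0$ with $P(u)\ge a'\sqrt u$ on $(0,1]$. Put $d=\sqrt{1-q}$ and $n=\lfloor1/d\rfloor$. Divide $[0,nd]$ into $n$ intervals of length $d$, and let $s_1,\dots,s_n$ be their $dP$-masses. Then $s_1+\dots+s_j\ge a'\sqrt{jd}$. When $y,y'$ lie in the same interval, $\phi_q\ge c/d$. By (16) and Hardy's inequality,
$$J(q)\ge\frac cd\sum_{j\le n}s_j^2\ge\frac c{4d}\sum_{j\le n}\Big(\frac{s_1+\dots+s_j}j\Big)^2\ge\frac{ca'^2}4\sum_{j\le n}\frac1j.$$
The last sum is at least $\ln(1/d)$, which proves (11). ∎

The range $\delta\le1/2$ in (iii) cannot be enlarged. For $\delta>1/2$ the rule $\operatorname{sgn}(u)\min(1/2,a|u|^\delta)$ has $J(q)\le\int Dy\,P'(y)^2<\infty$, so (ii) applies.

## 7. Summary and Discussion

The statements on the Gibbs algorithm below hold at every fixed temperature and for the minimum-error algorithm.

**Conditions for the PL**

1. The Gibbs algorithm attains PL if and only if (8) holds. The required $\alpha$ is $\Lambda$, up to factors which do not depend on the rule.
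2. For nondecreasing rules with $\sup|P|<1$, some learner attains PL if and only if (11) holds, and then a polynomial-time learner does.
3. For nondecreasing rules with $\delta=1/2$, the Gibbs algorithm needs $KN\ln N$ examples, although $O(N)$ suffice.

**Behaviour of learning curves**

1. For $\delta<1/2$ the error drops to zero discontinuously. For the rules of Theorem 4(iii), the threshold diverges as $2K/[e(1-2\delta)]$ when $\delta\uparrow1/2$.
2. For $\delta=1/2$ the error decays exponentially with rate $3/(4K)$, and vanishes at $\alpha=K\ln N$.
3. For $\delta>1/2$ and $1\ll\alpha\ll\alpha_N$,
$$\Delta\epsilon_g\simeq m\left[\frac{9K}{2(1+\delta)^2(2\delta-1)}\,\frac{\ln\alpha}\alpha\right]^{\frac{1+\delta}{2\delta-1}}.$$
The curve ends in a staircase with steps at $y_j\alpha_N$.

For the input noise model, this gives $\Delta\epsilon_g\simeq\frac{81\pi}{64}(\ln\alpha/\alpha)^2$, and the last wrong weight disappears at $p=\frac\pi{\sqrt2}N^{3/2}\ln N$.

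Let us compare with Uezu's 1RSB results [4]. His boundary $\delta=1/2$, his power and his logarithmic correction are confirmed. So is his exponential rate, since his constant $F_0$ equals $1/(4K)$ at $\delta=1/2$. In our notation his asymptotic solutions read $\hat\rho\simeq(\ln\alpha/\alpha)^{2/(2\delta-1)}$ and $\hat\rho\simeq e^{-\alpha/K}$. Theorems 5 and 6 correct both prefactors. The threshold $\alpha_N$ and the staircase lie outside the fixed-$\alpha$ limit which he studied.

The sufficiency half of Theorem 3 is close in spirit to the shell-by-shell bounds of [5, 6]. The necessity half and all the constants require the two-sided estimate of Theorem 1. The competition between a drift and a Brownian-type fluctuation is familiar from cube-root asymptotics [16]. What makes it exactly solvable here is that a small shell has asymptotically the ground state of a random energy model [17]. This is consistent with the frozen form of the solution in [4].

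The two criteria differ in kind. Condition (8) depends only on the rule near $u=0$. By (16), a single jump of a monotone rule, at any point, is enough for (11).

We have not determined the exact threshold at a fixed $\delta<1/2$, nor whether the 1RSB solution is exact at finite $\alpha$. The necessity of (11) is proved only for monotone rules with $\sup|P|<1$.

## Appendix A. Derivation of Lemma A

We use the smooth maximum and the interpolation method of [18, 19]. Let
$$F(z)=\tau^{-1}\ln\sum_we^{\tau z(w)},\qquad\text{so that}\quad0\le F(z)-\max z\le\tau^{-1}\ln M.$$
Let $\langle\cdot\rangle_z$ denote the average with weights proportional to $e^{\tau z(w)}$. The third derivative of $F$ is $\tau^2$ times a centred third moment. Hence
$$|F'''(z)[v_1,v_2,v_3]|\le C\tau^2\big\langle|v_1|^3+|v_2|^3+|v_3|^3\big\rangle_z.\tag{18}$$

Take $G$ independent of the $\xi_\mu$, and let $\xi'$ be a further independent copy of $\xi_1$. Put $Z_t=\sqrt t\sum_\mu\xi_\mu+\sqrt{1-t}\,G$. Gaussian integration by parts gives
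$$\frac d{dt}\mathbb EF(Z_t)=\frac12\sum_\mu\Big(t^{-1/2}\,\mathbb EF'(Z_t)[\xi_\mu]-\mathbb EF''(Z_t)[\xi',\xi']\Big).$$

Expand the $\mu$-th term around $Z_t^\mu=Z_t-\sqrt t\,\xi_\mu$, which is independent of $(\xi_\mu,\xi')$. The term containing $F'(Z_t^\mu)$ has mean zero. The two terms containing $F''(Z_t^\mu)$ cancel in expectation. The remainders are bounded by third derivatives in the directions $\xi_\mu,\xi'$, evaluated at points $Z_t^\mu+s\xi_\mu$ with $0\le s\le1$.

Since $\tau\le1$ and $|\xi_\mu(w)|\le2$, the weights at these points are at most $e^4$ times the weights at $Z_t^\mu$. By (18), independence and $\mathbb E|\xi_\mu(w)|^3\le2\sigma^2$, each remainder has expectation at most $C\tau^2\sigma^2$. Summing over $\mu$ and integrating over $t$ proves the lemma. ∎

## Appendix B. Derivation of Lemma B

The process exists because $1-\sqrt{1-\omega}$ is a power series in $\omega$ with nonnegative coefficients. Each $g_I$ has variance $1$, so
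$$0\le\mathbb E\max g_I\le\sqrt{2\ln\tbinom Nk}\le\sqrt{2k\ell}.$$
For the lower bound we may assume that $\ell$ exceeds a large absolute constant, since otherwise $1-C\eta\le0$. Put $n=\lfloor N/k\rfloor$ and $b_0=\lceil\ell^{1/3}\rceil$.

**One block.** Let $1\le b\le2b_0$, and consider the same process with $(N,k)$ replaced by $(nb,b)$. We claim that
$$\mathbb E\max g\ge\sqrt{2b\ell}\,\Big(1-\frac{C\ln\ell}{b\ell}\Big).\tag{19}$$

The number of indices is $M=\binom{nb}b$. From $[e(n-1)]^b/(e\sqrt b)\le M\le(en)^b$ we get
$$b\ell-C\ln\ell\le\ln M\le b\ell.$$
Define $t>0$ by $t^2=2\ln M-8\ln\ell$. Then $MH(t)\ge c\ell^4/t\ge\ell$, so $(1-H(t))^M\le e^{-\ell}$.

The normal comparison lemma [20, Theorem 4.2.1] states that $M$ standard Gaussians with correlations $0\le\varrho_{II'}<1$ satisfy
$$\Pr(\max g\le t)\le(1-H(t))^M+\sum_{I\ne I'}\frac{\varrho_{II'}}{\sqrt{1-\varrho_{II'}^2}}\exp\Big(-\frac{t^2}{1+\varrho_{II'}}\Big).\tag{20}$$

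Disjoint pairs contribute nothing. Consider the pairs with $|I\cap I'|=j$, where $1\le j\le b-1$. Put $s=\sqrt{1-j/b}$, so that $\varrho=1-s$. A uniform $b$-subset contains a given $j$-set with probability at most $n^{-j}$. Using $M^{j/b}\le(en)^j$, the number of these pairs is at most
$$M^2\binom bjn^{-j}\le(2e)^bM^{1+s^2}.$$
Each contributes at most $b\,\ell^8M^{-2/(2-s)}$. The resulting exponent of $M$ is
$$1+s^2-\frac2{2-s}=-\frac{s(1-s)^2}{2-s}\le-\frac1{16b^2}.$$
For the inequality, use $1-s\ge1/(2b)$ when $s\ge1/2$, and $s\ge b^{-1/2}$ when $s<1/2$.

Since $\ln M\ge b\ell/2$ and $b\le4\ell^{1/3}$, inequality (20) gives
$$\pi_0:=\Pr(\max g\le t)\le e^{-\ell}+b^2(2e)^b\ell^8e^{-\ell/(32b)}\le e^{-c\ell^{2/3}}.$$
On the event $\max g\le t$, bound the maximum below by one fixed $g_I$. The Cauchy–Schwarz inequality gives $\mathbb E\max g\ge t(1-\pi_0)-\sqrt{\pi_0}$, and (19) follows.

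**Many blocks.** Write $k=\sum_ib_i$ with $\min(k,b_0)\le b_i\le2b_0$. Choose disjoint blocks of coordinates of sizes $nb_i$. Restrict $g$ to the sets $I$ whose part $I_i$ in the $i$-th block has $b_i$ elements. With independent one-block processes $g^{(i)}$, define
$$\tilde g_I=\sum_i\sqrt{b_i/k}\;g^{(i)}_{I_i}.$$
By the concavity of the square root,
$$\mathbb E(\tilde g_I-\tilde g_{I'})^2=2\sum_i\frac{b_i}k\sqrt{1-\frac{|I_i\cap I_i'|}{b_i}}\le2\sqrt{1-\frac{|I\cap I'|}k}=\mathbb E(g_I-g_{I'})^2.$$
The maximum of $\tilde g$ is taken separately in each block. The Sudakov–Fernique inequality and (19) therefore give
$$\mathbb E\max g\ge\sqrt{2k\ell}\,\Big(1-\frac{C\ln\ell}{\ell\min(k,b_0)}\Big).$$
The relative error is at most $C\ln\ell\,[\ell^{-4/3}+(k\ell)^{-1}]\le C\eta$. ∎
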